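\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\spd}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\cNet}{\overline{\mathcal{N}}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cay}{cay}
\allowdisplaybreaks

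\title{Orthonormal SPDNet on $m\times m$ Matrices Is Universal\\ If and Only If Its Depth Is at Least $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPDNet processes a symmetric positive definite (SPD) matrix by alternating orthonormal compression (BiMap) with rectification of eigenvalues (ReEig). We determine the depth at which this architecture becomes a universal approximator. Allowing trainable thresholds and arbitrarily many parallel branches under a linear readout, we prove that the network on $m\times m$ inputs is universal if and only if it has at least $m$ ReEig layers. More precisely, depth $L$ suffices for all continuous functions of an $r\times r$ principal submatrix if and only if $r\le L$. Thus each of the first $m$ layers strictly enlarges the class of approximable functions, even at infinite width. With arbitrary spectral activation functions, $m-1$ layers are still necessary. The positive part rests on a uniqueness theorem for a rectified Radon transform, and the negative part on linear differential equations satisfied by all networks of a given depth.
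\end{abstract}

\section{Introduction}

On Euclidean space, one hidden layer is enough for universal approximation \citep{Cybenko1989,Leshno1993}, and depth only affects the required width \citep{Eldan2016,Telgarsky2016}. In this study, we show that the basic network on the SPD manifold behaves differently. Its depth decides which functions can be approximated at all, and the critical depth is the size of the input matrix.

\paragraph{Neural Network on SPD Manifold.}
The SPDNet of \citet{Huang2017} consists of three kinds of layers. The \emph{BiMap} layer sends $x$ to $w^\top xw$, where $w^\top w=I$. The \emph{ReEig} layer raises each eigenvalue below a threshold to that threshold. The \emph{LogEig} layer takes the matrix logarithm before a linear readout. These layers are the starting point of many later models for covariance data \citep[e.g.,][]{Brooks2019}.

\paragraph{Horospherical Network on Symmetric Space.}
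\citet{Sonoda2022} constructed a ridgelet transform on noncompact symmetric spaces, and deduced that one hidden layer of \emph{horospherical} neurons is universal. On the SPD manifold, such a neuron applies a scalar activation to a linear combination of logarithmic Cholesky pivots. In their discussion, they describe the original SPDNet in terms of orthonormal weights and a ReEig layer with a bias, and expect their results to carry over to it. Our starting point is to examine this expectation. It turns out that universality does carry over, but that one horospherical layer has to be replaced by exactly $m$ ReEig layers.

\paragraph{Historical Overview.}
Universal models on the SPD manifold can also be obtained by placing a Euclidean network in a global chart \citep{Kratsios2020,Kratsios2022}. For the BiMap and ReEig layers themselves, the closest results that we know are \emph{collapse} theorems. \citet{Oswald2026} study the loss of expressivity caused by orthogonality, and prove in particular that a network with square orthogonal weights reduces to one hidden layer. \citet{Maia2026} show that the standard stack of BiMap and ReEig layers, which uses one common threshold, reduces to a single ReEig between two BiMaps. These results identify settings in which depth is useless. They do not determine whether the layers can ever be universal, or how deep the network must then be.

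\subsection*{Contributions of This Study}
Let $\Net_{m,L}$ be the space of finite networks with $L$ ReEig layers and any number of branches, and let $\cNet_{m,L}$ be its closure under uniform convergence on compact sets. Our main result (Theorem~\ref{thm:main}) gives
\begin{align}
\cNet_{m,0}\subsetneq\cNet_{m,1}\subsetneq\cdots\subsetneq\cNet_{m,m}=C(\spd_m). \label{eq:chain}
\end{align}
The steps of this chain are separated by the plane waves of Helgason--Fourier analysis. Depth $L$ reaches every wave that involves the first $L$ Cholesky pivots, and misses almost every wave that involves the first $L+1$. For $L<m$, universality fails on every compact set with interior, however small. We also give explicit polynomials that are \emph{uncorrelated} with all networks of a given depth, whatever their widths and activation functions (Theorem~\ref{thm:any}).

The main new ingredient is Theorem~\ref{thm:radon}: a compactly supported measure on symmetric matrices is determined by its images under one rectification followed by the deletion of one dimension. Neither the rectifier nor the deletion is injective, and without the rectifier the statement is false.

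We use several classical ideas. The reduction to annihilating measures follows \citet{Cybenko1989}, and the last step of the uniqueness proof is Holmgren's argument \citep{John1982}. The lower bound adapts the dimension count and complex powers of \citet{Bernstein1972}, and the elimination and creative telescoping of \citet{Zeilberger1990}. Nonlinear differential constraints on networks of fixed width were studied by \citet{Filom2020}. Our constraints are linear, which is why they persist at infinite width.

\paragraph{Remarks on the Scope.}
Thresholds may differ between layers and between branches, as biases do in a Euclidean network. Branches interact only through the linear readout. We do not include layers that add different branches together, enlarge the matrix, or apply a non-orthonormal congruence (as batch normalization does), nor a Euclidean hidden layer after LogEig. Our universality proof is non-constructive and gives no bound on the width.

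\subsection*{Notations}
We write $\Sym_m$ for the real symmetric $m\times m$ matrices, $\spd_m$ for the positive definite ones, and $\St(m,r):=\{w\in\RR^{m\times r}\mid w^\top w=I\}$. Put $n:=m(m+1)/2$ and $d:=m(m-1)/2=n-m$.

The eigenvalues of $x$ are $\lambda_1(x)\ge\cdots\ge\lambda_m(x)$. A scalar function acts on a symmetric matrix through its eigenvalues. In particular, $x\vee b$ is the result of applying $t\mapsto\max\{t,b\}$. The symbol $\oplus$ between matrices denotes the block diagonal sum.

Let $\partial$ be the symmetric matrix with entries $\frac12(1+\delta_{ij})\partial/\partial x_{ij}$, so that $\partial e^{\tr\xi x}=\xi e^{\tr\xi x}$, and put $\DD:=\det\partial$. This operator commutes with conjugation by $O(m)$. Measures are real and signed, and differential equations are understood in the sense of distributions. A subspace of $C(\spd_m)$ is \emph{$cc$-universal} if it is dense under uniform convergence on compact sets.

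\section{BiMap Layer from the Euclidean Viewpoint}

\subsection{What a Compression Can See}
By the Hahn--Banach theorem, a subspace is $cc$-universal if and only if no nonzero compactly supported measure annihilates it. Ridge functions $g(\tr\xi x)$ fail to be universal when all their directions $\xi$ lie on a homogeneous algebraic hypersurface \citep{Lin1993}. A dimension-reducing BiMap has this defect, because $\tr(\xi'w^\top xw)=\tr(w\xi'w^\top x)$ and $w\xi'w^\top$ is singular. In terms of differential equations,
\begin{align}
\DD[G(w^\top xw)]=0\quad\text{for continuous $G$ and $w\in\St(m,r)$ with $r<m$.}\label{eq:compress}
\end{align}
Indeed, after a rotation the function does not depend on the last row and column of $x$, while every term of $\DD$ contains a derivative in that row. So a universal network must rectify before it reduces the dimension.

\subsection{How to Recover the Lost Dimension}\label{sec:how}
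Suppose that a measure $\mu$ annihilates every function of the form $G(w^\top(x\vee b)w)$ with $w\in\St(m,m-1)$. We outline why $\mu=0$. The proof is in Appendix~\ref{sec:proof.radon}.

\paragraph{Step~1.} When $b$ is so small that the rectifier is inactive, the hypothesis says that $\mu=\DD\psi$ for a compactly supported potential $\psi$.

\paragraph{Step~2.} For general $b$, the hypothesis implies that \emph{rectifying $\mu$ amounts to truncating $\psi$}. That is, the image of $\mu$ under $x\mapsto x\vee b$ equals $\DD[\ind_{\{\lambda_m>b\}}\psi]$.

\paragraph{Step~3.} We test this identity on functions that ignore the smallest eigenvalue, and expand in representations of $O(m)$. The result is a system of order $m-1$ for $\psi$, whose principal symbol is a nonvanishing multiple of the determinant of size $m-1$. Such a system has no nonzero solution with bounded support.

\section{Analysis on SPD Manifold}

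We collect the classical facts that we need. See \citet{Faraut1994} and \citet{Terras2016} for the background.

\subsection{Determinantal Operator}
Let $\Pol$ be the space of real polynomials on $\Sym_m$, and put $\Harm:=\{h\in\Pol\mid\DD h=0\}$. This space is invariant under translations.

\begin{lem}\label{lem:det}
\begin{enumerate}
\item[(a)] $\Pol=\Harm\oplus\det\cdot\,\Pol$, and $\Harm$ is spanned by the powers $(\tr\xi x)^j$ with singular $\xi\in\Sym_m$.
\item[(b)] If a compactly supported measure $\mu$ annihilates $\Harm$, then $\mu=\DD\psi$ for a compactly supported \emph{measure} $\psi$.
\item[(c)] For every $q\in\Pol$, $\DD[\ind_{\spd_m}\det\cdot\,q]=\ind_{\spd_m}\DD[\det\cdot\,q]$ on $\Sym_m$.
\end{enumerate}
\end{lem}
Appendix~\ref{sec:proof.det} derives these statements from standard results.

\subsection{Plane Waves and Invariant Operators}\label{sec:waves}
Let $\Delta_j(x)$ be the $j$-th leading principal minor, with $\Delta_0=1$. For $r\le m$ and $s\in\RR^r$, put
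\begin{align*}
p_s(x):=\prod_{j=1}^r\left(\frac{\Delta_j(x)}{\Delta_{j-1}(x)}\right)^{s_j},\quad x\in\spd_m .
\end{align*}
This function depends only on the leading $r\times r$ block. The ratios are the Cholesky pivots, so the rotations of $p_s$ are the horospherical plane waves with real exponents.

Let $C_j$ be the differential operator defined by $C_je^{\tr\xi x}=\tr((x\xi)^j)e^{\tr\xi x}$. It has polynomial coefficients, and the defining formula shows that it commutes with every invertible congruence $x\mapsto gxg^\top$. For lower triangular $g$, we have $p_s(gxg^\top)=p_s(gg^\top)p_s(x)$. Applying $C_j$ and evaluating at $x=I$ gives
\begin{align}
C_jp_s=c_j(s)p_s,\qquad c_j(s):=(C_jp_s)(I)=\sum_{i=1}^rs_i^j+(\text{terms of lower degree}).\label{eq:eigen}
\end{align}
Here $c_j$ is a polynomial, and its leading term comes from $(\partial\log p_s)(I)=\diag(s_1,\dots,s_r,0,\dots,0)$. The leading part of the Jacobian determinant of $c:=(c_1,\dots,c_r)$ is a nonzero multiple of the Vandermonde determinant. Hence $c(\RR^r)$ has nonempty interior.

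\section{Deep Network on SPD Manifold}

We define the network and the associated transform, and then state the results on $cc$-universality.

\subsection{Network Definition}
Fix a readout function $\ell\in\{\log,\mathrm{id}\}$. All results hold for both choices.

\begin{dfn}\label{dfn:net}
Take sizes $m=m_0\ge m_1\ge\cdots\ge m_{L+1}\ge1$, weights $w_j\in\St(m_{j-1},m_j)$, thresholds $b_j>0$, and a matrix $c\in\Sym_{m_{L+1}}$. The corresponding \emph{branch of depth $L$} is
\begin{align*}
f(x):=\tr\big(c\,\ell(w_{L+1}^\top x_Lw_{L+1})\big),\quad\text{where}\quad x_0:=x\in\spd_m,\quad x_j:=(w_j^\top x_{j-1}w_j)\vee b_j\quad(1\le j\le L).
\end{align*}
The space $\Net_{m,L}$ is the linear span of the constants and all branches of depth $L$.
\end{dfn}

For $\ell=\log$, a branch has the layer sequence of \citet{Huang2017}. For $\ell=\mathrm{id}$, we obtain the layers $x\mapsto(x-bI)\vee0$ discussed by \citet{Sonoda2022}. Indeed, $(x-bI)\vee0=x\vee b-bI$, a scalar shift passes through an orthonormal BiMap, and on a compact set a nonpositive threshold has the same effect as a small positive one.

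Repeating a ReEig layer changes nothing, and a small threshold is inactive on a compact set. Therefore $\cNet_{m,L}\subset\cNet_{m,L+1}$.

\subsection{Rectified Radon Transform}
\begin{dfn}
Let $m\ge2$, and let $\mu$ be a compactly supported measure on $\Sym_m$. For $w\in\St(m,m-1)$ and $b\in\RR$, let $R[\mu](w,b)$ be the image of $\mu$ under $x\mapsto w^\top(x\vee b)w$. It is a measure on $\Sym_{m-1}$.
\end{dfn}

\begin{thm}[Uniqueness]\label{thm:radon}
If $R[\mu](w,b)=0$ for all $w$ and $b$, then $\mu=0$.
\end{thm}
See Appendix~\ref{sec:proof.radon} for the proof, which follows the outline in \S~\ref{sec:how}.

\subsection{$cc$-Universality}
\begin{thm}[Exact depth]\label{thm:main}
Let $m\ge1$ and $L\ge0$. Then $\Net_{m,L}$ is $cc$-universal if and only if $L\ge m$. More precisely:
\begin{enumerate}
\item[(i)] If $1\le r\le\min\{L,m\}$, then $\cNet_{m,L}$ contains $G(w^\top xw)$ for every $G\in C(\spd_r)$ and $w\in\St(m,r)$.
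\item[(ii)] If $L<m$, there is a nonzero linear differential operator $Q$ with polynomial coefficients such that $Qf=0$ on $\spd_m$ for every $f\in\Net_{m,L}$. Hence $\Net_{m,L}$ is not dense in $C(Z)$ for any compact $Z\subset\spd_m$ with nonempty interior.
\item[(iii)] If $L<m$, the set $\{s\in\RR^{L+1}\mid p_s\in\cNet_{m,L}\}$ is contained in the zero set of a nonzero polynomial.
\end{enumerate}
\end{thm}
See Appendices~\ref{sec:proof.upper} and \ref{sec:proof.lower} for the proof. Parts (i) and (iii) give \eqref{eq:chain}. They also show, for every $m\ge r$, that all functions of an $r\times r$ principal submatrix are approximable exactly when $L\ge r$. Since decreasing nonnegative integer vectors are Zariski dense, the separating function can be taken to be a product of leading principal minors.

The failure below depth $m$ can be seen in a noiseless classification problem.

\begin{cor}
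Let $L<m$. Every nonempty open subset of $\spd_m$ carries a compactly supported probability density and balanced labels $y(x)\in\{\pm1\}$ such that
\begin{align*}
\mathbb{E}\,\Psi(y(x)f(x))\ge\Psi(0)
\end{align*}
for every convex loss $\Psi$ and every $f\in\Net_{m,L}$. The infimum of the logistic risk over $\Net_{m,m}$ is zero.
\end{cor}
\begin{proof}
Choose a test function $\phi$ in the open set with $\eta:=Q^{t}\phi\ne0$, where $Q^t$ is the formal transpose. Take the density proportional to $|\eta|$ and the labels $y=\sign\eta$. Then $\mathbb{E}[yf]=0$ for all $f\in\Net_{m,L}$, including $f=1$, and Jensen's inequality applies. For the last claim, approximate $My$ in probability by continuous functions bounded by $M$, apply (i), and let $M\to\infty$.
\end{proof}

\subsection{Other Activation Functions}
A \emph{$J$-layer spectral branch}, for $J\ge1$, is a function $\tr(cx_J)$, where $x_0=x$ and $x_j=\sigma_j(w_j^\top x_{j-1}w_j)$. The weights are orthonormal as before, and each $\sigma_j$ is an arbitrary continuous function on an interval containing the eigenvalues that it receives. Let $\mathcal{S}_{m,J}$ be the span of all such branches, with activations that may vary from branch to branch. Thus $\Net_{m,L}\subset\mathcal{S}_{m,L+1}$. For $r\le m$, define the Krylov minor
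\begin{align*}
K_r(x):=\det\big[(x^{j-1})_{i1}\big]_{1\le i,j\le r}.
\end{align*}
This polynomial has degree $r(r-1)/2$. It is nonzero, since it equals $1$ at the adjacency matrix of the path $1,2,\dots,m$.

\begin{thm}[Arbitrary spectral activations]\label{thm:any}
\begin{enumerate}
\item[(i)] Let $J+3\le r\le m$, and let $\nu$ be a compactly supported probability measure on $\spd_m$ that is invariant under conjugation by $O(m)$. Then every $f\in\mathcal{S}_{m,J}$ satisfies
\begin{align*}
\|K_r-f\|_{L^2(\nu)}^2=\|K_r\|_{L^2(\nu)}^2+\|f\|_{L^2(\nu)}^2.
\end{align*}
\item[(ii)] The least $J$ for which $\mathcal{S}_{m,J}$ is $cc$-universal is $m-1$ or $m$.
\end{enumerate}
\end{thm}
See Appendix~\ref{sec:proof.any} for the proof.

\section{Examples}

\subsection{$2\times2$ Matrices}
Here Theorem~\ref{thm:radon} says that the functions $g(w^\top(x\vee b)w)$, with $w$ a unit vector, span a dense subspace. The system in \S~\ref{sec:how} becomes an ordinary differential equation. Let $y>u$ be the eigenvalues of $x$, and let $\alpha$ be the angle of its first eigenvector. For an integer $k$,
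\begin{align*}
\DD[\phi(y)e^{2ik\alpha}]=\left(-\frac{\phi'(y)}{2(y-u)}+\frac{k^2\phi(y)}{(y-u)^2}\right)e^{2ik\alpha}.
\end{align*}
For fixed $u$, the solutions of the transposed equation are the multiples of $(y-u)^{1-2k^2}$. Only the zero solution has bounded support.

\subsection{Networks of the Usual Depth}
The deepest model of \citet{Huang2017} has three BiMap layers, two ReEig layers and one LogEig layer, and takes inputs of size between $93$ and $401$. In our notation, $L=2$ and $J=3$. With trainable thresholds and enough branches, this depth approximates every function of a $2\times2$ principal submatrix, but misses some products of minors of a $3\times3$ one. Even if all three activations are learned freely, the zero function is a best predictor of the degree-$15$ polynomial $K_6$ under every input law in Theorem~\ref{thm:any}.

\section{Discussion}

We have determined the depth at which the orthonormal SPDNet becomes universal, and shown that every layer up to that depth adds new functions. The number $m$ has a geometric explanation. All the orthonormal weights of a branch together specify only a flag in $\RR^m$, which has at most $d$ parameters. The input has $d+m$ dimensions, and each ReEig layer supplies one of the remaining $m$ parameters. Theorem~\ref{thm:main}(ii) shows that this count is a true obstruction, and Theorem~\ref{thm:radon} shows that universality holds as soon as the count permits it.

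\paragraph{Comparison to Horospherical Networks.}
Up to scale, a horospherical ReLU neuron on $\spd_m$ is specified by a flag, a direction in $\RR^m$ and a bias. It has $d+(m-1)+1=n$ parameters in a single layer. The vector-valued scale of \citet{Sonoda2022} therefore does the work of $m-1$ additional ReEig layers. Their theorems on horospherical networks are unaffected by our results. However, for $m\ge2$, no reconstruction formula valid for all test functions can be based on a single orthonormal ReEig layer.

\paragraph{Comparison to Collapse Theorems.}
If $b_{j+1}\le b_j$, then the $(j+1)$-th ReEig layer is inactive, because a compression does not lower the smallest eigenvalue. This is the mechanism of the collapse under a common threshold \citep{Maia2026}. The hierarchy \eqref{eq:chain} is thus produced entirely by thresholds that increase with depth.

Three questions remain open: a closed-form ridgelet transform at depth $m$, approximation rates in the number of branches, and the choice between $m-1$ and $m$ in Theorem~\ref{thm:any}(ii).

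\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:det} (Determinantal Operator)}\label{sec:proof.det}
\begin{proof}
Every complex singular symmetric matrix has the form $g\diag(1,\dots,1,0)g^\top$ with a complex matrix $g$. By analytic continuation in $g$, an entire function that vanishes on the real singular matrices vanishes on the complex ones. Since $\det$ is an irreducible polynomial, such a function is $\det$ times an entire function. The quotient is a polynomial if the function is.

(a) The Fischer product $(p,q):=(p(\partial)q)(0)$ is an inner product on $\Pol$, for which $\DD$ is adjoint to multiplication by $\det$. Hence $\Harm$ is the orthogonal complement of $\det\cdot\,\Pol$ in each degree. If $q$ is homogeneous of degree $j$, then $((\tr\xi x)^j,q)=j!\,q(\xi)$. By the first paragraph, the powers with singular $\xi$ also have $\det\cdot\,\Pol$ as their orthogonal complement. So they span $\Harm$.

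(b) By (a), the Fourier transform $\widehat\mu$ vanishes on the real singular matrices. Thus $\widehat\mu/\det$ is entire. This is equivalent to the solvability of $\DD\psi=\mu$ by a compactly supported distribution $\psi$ \citep[Theorem~7.3.2]{Hormander1990}.

Let $E$ be the image of $\pi^{-m}\dd v$ under the proper map $\RR^{m\times2}\ni v\mapsto vv^\top$. It is a tempered positive measure on the closure of $\spd_m$. A Gaussian integral gives $\int e^{-\tr\xi x}\dd E(x)=1/\det\xi$ for $\xi\in\spd_m$. By uniqueness of the Laplace transform, $\DD E=\delta_0$. Therefore $\psi=\psi*\DD E=\mu*E$ is a measure.

(c) Consider the linear vector fields $x\mapsto ax+xa^\top$ with $a\in\RR^{m\times m}$. The Capelli identity for symmetric matrices \citep{Turnbull1948,Howe1991} expresses $\det(x)\DD$ as a noncommutative polynomial in these fields, with constant coefficients. Each field has constant divergence. Taking formal transposes, we see that $q\mapsto\DD[\det\cdot\,q]$ is also such a polynomial. The flows of the fields preserve $\spd_m$, so the fields commute with multiplication by $\ind_{\spd_m}$ on smooth functions. This proves (c).
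\end{proof}

\subsection{Theorem~\ref{thm:radon} (Uniqueness)}\label{sec:proof.radon}

We need Holmgren's theorem for a system whose solution is a measure. We recall the classical argument in this form.

\begin{lem}\label{lem:holmgren}
Let $V$ be a finite-dimensional Euclidean space. Let $A$ be a differential operator of order $r\ge1$ on $V$-valued functions on an open subset of $\RR^N$, with real-analytic coefficients and principal symbol $a(z,\zeta)\mathrm{id}_V$. Let $\tau$ be a $V$-valued Radon measure such that $\int\iprod{A\phi,\dd\tau}=0$ for all test functions $\phi$. If a real-analytic function $\chi$ attains its maximum over $\supp\tau$ at $z_0$, then $a(z_0,\dd\chi(z_0))=0$.
\end{lem}
\begin{proof}
Suppose not. Replace $\chi$ by $\chi-\chi(z_0)-|z-z_0|^2$, so that $\chi\le-|z-z_0|^2$ on $\supp\tau$. Near $z_0$, the level sets of $\chi$ are noncharacteristic.

In the Cauchy--Kovalevskaya theorem for a linear system, the size of the domain of existence depends only on the coefficients and on the complex neighborhood where the data are holomorphic \citep[Ch.~3]{John1982}. Hence there is a ball $B$ around $z_0$ with the following property. For every small $\delta>0$ and every $V$-valued polynomial $q$, the equation $A\phi=(\chi+\delta)q$ has an analytic solution on $B$ whose derivatives of order less than $r$ vanish on $\{\chi=-\delta\}$. By the equation, the derivatives of order $r$ vanish there too. So $\ind_{\{\chi>-\delta\}}\phi$ is of class $C^r$.

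Fix $\delta$ so small that $\{|z-z_0|^2\le\delta\}\subset B$. This closed ball contains $\supp\tau\cap\{\chi\ge-\delta\}$. Multiply $\ind_{\{\chi>-\delta\}}\phi$ by a cutoff in $C_c^\infty(B)$ that equals $1$ near the closed ball. By mollification, the product is an admissible test function. We obtain $\int\max\{\chi+\delta,0\}\iprod{q,\dd\tau}=0$ for every polynomial $q$. By the Weierstrass theorem, $\tau$ vanishes near $z_0$, a contradiction.
\end{proof}

\paragraph{Additional Notation.}
Write $u(x):=\lambda_m(x)$, and put
\begin{align*}
U:=\{x\in\Sym_m\mid\lambda_{m-1}(x)>\lambda_m(x)\},\qquad
\Sigma:=\{(y,u)\in\Sym_{m-1}\times\RR\mid y-uI\in\spd_{m-1}\}.
\end{align*}
The group $H:=O(m-1)\times O(1)$ acts on $\Sigma$ by $h(y\oplus u)h^\top=(h\cdot y)\oplus u$. The map $(k,y,u)\mapsto k(y\oplus u)k^\top$ from $O(m)\times\Sigma$ onto $U$ is a submersion, because $y-uI$ is invertible. Its fibers are the sets $\{(kh^{-1},h\cdot y,u)\mid h\in H\}$.

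\begin{proof}[Proof of Theorem~\ref{thm:radon}]\leavevmode
\paragraph{Step~1 (The potential).}
By Lemma~\ref{lem:det}(a), each $h\in\Harm$ is a sum of functions of compressions to size $m-1$. The hypothesis therefore gives
\begin{align}
\int h(x\vee b)\,\dd\mu(x)=0,\quad h\in\Harm,\ b\in\RR.\label{eq:harm}
\end{align}
For very negative $b$, this says that $\mu$ annihilates $\Harm$. By Lemma~\ref{lem:det}(b), $\mu=\DD\psi$ for a compactly supported measure $\psi$.

\paragraph{Step~2 (Rectification is truncation).}
We claim that, whenever $|\psi|(\{u=b\})=0$,
\begin{align}
\int F(x\vee b)\,\dd\mu(x)=(-1)^m\int_{\{u>b\}}\DD F\,\dd\psi,\quad F\in C^\infty(\Sym_m).\label{eq:trunc}
\end{align}
The condition on $b$ excludes only countably many values.

By approximation in $C^m$ on a large ball, we may assume that $F$ is a polynomial. By Lemma~\ref{lem:det}(a) and translation, $F(x)=h(x)+\det(x-bI)q(x)$ with $h\in\Harm$ and $q\in\Pol$. If $u(x)\le b$, then $x\vee b-bI$ is singular. Otherwise $x\vee b=x$. Hence
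\begin{align*}
F(x\vee b)=h(x\vee b)+G(x),\qquad G(x):=\ind_{\{u>b\}}(x)\det(x-bI)q(x).
\end{align*}
The function $G$ is continuous, and $\DD G=\ind_{\{u>b\}}\DD F$ by Lemma~\ref{lem:det}(c). Let $\eta_\varepsilon$ be a mollifier. By \eqref{eq:harm}, the left side of \eqref{eq:trunc} equals
\begin{align*}
\int G\,\dd\mu=\lim_{\varepsilon\to0}\int G*\eta_\varepsilon\,\dd\mu=(-1)^m\lim_{\varepsilon\to0}\int(\ind_{\{u>b\}}\DD F)*\eta_\varepsilon\,\dd\psi .
\end{align*}
The last integrand is uniformly bounded on $\supp\psi$ and converges off $\{u=b\}$. This proves \eqref{eq:trunc}.

\paragraph{Step~3 (Functions that ignore the smallest eigenvalue).}
Fix a finite-dimensional orthogonal representation $(\pi,V)$ of $O(m)$. For continuous $\phi:\Sigma\to V$, put
\begin{align*}
T_h\phi(y,u):=\pi(h)^{-1}\phi(h\cdot y,u),\qquad\Pi\phi:=\int_HT_h\phi\,\dd h,\qquad
\Lambda\phi\big(k(y\oplus u)k^\top\big):=\pi(k)\Pi\phi(y,u),
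\end{align*}
where $\dd h$ is the Haar probability measure. The lift $\Lambda\phi$ is a well-defined $O(m)$-equivariant function on $U$. It is smooth if $\phi$ is, and compactly supported if $\phi$ is.

We construct an operator $A$ of order $m-1$ on $\Sigma$, with analytic coefficients and with derivatives in $y$ only, such that
\begin{align}
\DD\Lambda\phi=\Lambda A\phi\quad\text{for all smooth $\phi$ that are independent of $u$,}\label{eq:intertwine}
\end{align}
and whose principal symbol, at a covector with $y$-component $\eta\in\Sym_{m-1}$, is
\begin{align}
-\tfrac12\tr\big((y-uI)^{-1}\big)\det(\eta)\,\mathrm{id}_V.\label{eq:symbol}
\end{align}

First let $\phi=\phi(y)$ satisfy $\Pi\phi=\phi$. For $(y,t)\in\Sigma$ and small $z\in\RR^{m-1}$, write
\begin{align*}
x=\begin{pmatrix}y&z\\z^\top&t\end{pmatrix}=(y\oplus t)+Z,\qquad p:=y-tI,\qquad a:=p^{-1}z,\qquad\Omega:=\begin{pmatrix}0&-a\\a^\top&0\end{pmatrix}.
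\end{align*}
Direct multiplication gives $[y\oplus t,\Omega]=-Z$ and $[Z,\Omega]=(za^\top+az^\top)\oplus(-2a^\top z)$. Therefore
\begin{align*}
e^{-\Omega}xe^{\Omega}=\Big(y+\tfrac12(za^\top+az^\top)\Big)\oplus(t-a^\top z)+O(|z|^3).
\end{align*}
By the equivariance and smoothness of $\Lambda\phi$,
\begin{align*}
\Lambda\phi(x)=\pi(e^\Omega)\,\phi\Big(y+\tfrac12(za^\top+az^\top)\Big)+O(|z|^3).
\end{align*}
The term of degree zero in $z$ is $\phi(y)$. The term of degree two is $\sum_{i,j}z_iz_jM_{ij}\phi$, where
\begin{align*}
M_{ij}:=(p^{-1}\partial_y)_{ij}+\tfrac12\dd\pi(\Omega_i)\dd\pi(\Omega_j)
\end{align*}
and $\Omega_i$ is the value of $\Omega$ at $z=e_i$. Expanding the determinant along its last row and column gives
\begin{align*}
\DD=\partial_t\det(\partial_y)-\tfrac14\sum_{i,j}\adj(\partial_y)_{ij}\,\partial_{z_i}\partial_{z_j},
\end{align*}
with $\adj=1$ when $m=2$. At $z=0$, the first term contributes nothing, because $\phi(y)$ does not depend on $t$. Hence
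\begin{align*}
(\DD\Lambda\phi)(y\oplus t)=A_0\phi(y,t),\qquad A_0:=-\tfrac12\sum_{i,j}\adj(\partial_y)_{ij}\circ M_{ij}.
\end{align*}
The principal symbol of $A_0$ is $-\frac12\tr(p^{-1}\eta\adj\eta)\,\mathrm{id}_V$, which is \eqref{eq:symbol}. Since $\DD\Lambda\phi$ is equivariant, we have $\Pi A_0\phi=A_0\phi$ and $\DD\Lambda\phi=\Lambda A_0\phi$.

Now put $A:=\int_HT_hA_0T_h^{-1}\dd h$. This operator has analytic coefficients and the same principal symbol, since \eqref{eq:symbol} is scalar and $H$-invariant. It commutes with $\Pi$, and it agrees with $A_0$ on the functions just considered. For general $\phi=\phi(y)$, we get $\DD\Lambda\phi=\DD\Lambda\Pi\phi=\Lambda A\Pi\phi=\Lambda A\phi$. This is \eqref{eq:intertwine}.

\paragraph{Step~4 (An equation for $\psi$).}
Fix $v\in V$. Define a $V$-valued Radon measure $\tau$ on $\Sigma$ by
\begin{align*}
\int\iprod{\phi,\dd\tau}:=\int_U\iprod{\Lambda\phi,v}\,\dd\psi,\quad\phi\in C_c(\Sigma;V).
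\end{align*}
Its support is bounded. Take $\beta\in\RR$, a $V$-valued test function $\phi(y)$ supported in $\{y-\beta I\in\spd_{m-1}\}$, and $\rho\in C_c^\infty((-\infty,\beta))$. Choose $\beta''<\beta'<\beta$ with $\supp\rho\subset(-\infty,\beta'')$. Choose a smooth function $\zeta$ that equals $1$ on $(-\infty,\beta'']$ and $0$ on $[\beta',\infty)$. Put
\begin{align*}
F:=\zeta(u)\iprod{\Lambda\phi,v}\ \text{ on }U,\qquad F:=0\ \text{ off }U.
\end{align*}
This function vanishes outside $\{\lambda_{m-1}\ge\beta,\ u\le\beta'\}$, which is closed in $\Sym_m$ and contained in $U$. So $F\in C^\infty(\Sym_m)$.

For $b\le\beta''$, we have $F(x\vee b)=F(x)$ for all $x$. Indeed, both sides vanish if $\lambda_{m-1}(x)\le\beta$. Otherwise the rectifier either does nothing, or moves only the smallest eigenvalue, within the range where $\zeta=1$.

By \eqref{eq:trunc}, the integral $\int_{\{u>b\}}\DD F\,\dd\psi$ thus has the same value for almost every $b\le\beta''$. Integrate it against $\rho'(b)\dd b$. Fubini's theorem and \eqref{eq:intertwine} give
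\begin{align*}
0=\int\rho(u)\DD F\,\dd\psi=\int\iprod{\rho\,A\phi,\dd\tau}=\int\iprod{A[\rho\phi],\dd\tau}.
\end{align*}
The products $\rho(u)\phi(y)$ span a dense subspace of the test functions on $\{y-\beta I\in\spd_{m-1}\}\times\{u<\beta\}$. These open sets cover $\Sigma$ as $\beta$ varies. Hence $\int\iprod{A\phi,\dd\tau}=0$ for all $\phi\in C_c^\infty(\Sigma;V)$.

\paragraph{Step~5 ($\mu=0$ on $U$).}
Suppose that $\tau\neq0$. The function $\chi:=\det(y-uI)$ is positive on $\Sigma$ and zero on its boundary. Since $\supp\tau$ is bounded and relatively closed in $\Sigma$, the function $\chi$ attains a maximum on it. At that point, $\partial_y\chi=\chi\cdot(y-uI)^{-1}$ is positive definite, so the symbol \eqref{eq:symbol} does not vanish on $\dd\chi$. This contradicts Lemma~\ref{lem:holmgren}. Thus $\tau=0$ for every choice of $(\pi,V)$ and $v$.

Now let $V\subset C_c(U)$ be a finite-dimensional subspace that is invariant under $\pi(k)f(x):=f(k^\top xk)$. Give it the $L^2$ inner product, and define $\kappa_x\in V$ by $\iprod{\kappa_x,f}=f(x)$. Then $\kappa_{kxk^\top}=\pi(k)\kappa_x$. So $\kappa_x=\Lambda\phi(x)$ with $\phi(y,u):=\kappa_{y\oplus u}$. Taking $v=f$, we obtain $\int f\,\dd\psi=0$ for all $f\in V$. By the Peter--Weyl theorem, every element of $C_c(U)$ is a uniform limit of functions from such subspaces. Hence $\psi=0$ on $U$, and so $\mu=\DD\psi=0$ on $U$.

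\paragraph{Step~6 (A repeated smallest eigenvalue).}
We now know that $\mu$ is concentrated on $\{\lambda_{m-1}=\lambda_m\}$. On this set, $x\vee b-bI$ is positive definite if $u>b$, and has rank at most $m-2$ otherwise. So the matrix $w^\top(x\vee b)w-bI$ is invertible exactly when $u>b$. Restricting the zero measure $R[\mu](w,b)$ to $\{y\mid\det(y-bI)\ne0\}$, we find
\begin{align*}
\int_{\{u>b\}}G(w^\top xw)\,\dd\mu(x)=0
\end{align*}
for all continuous $G$, all $w$ and all $b$. By Lemma~\ref{lem:det}(a), $\int_{\{u>b\}}h\,\dd\mu=0$ for all $h\in\Harm$ and all $b$. Hence $\int u^jh\,\dd\mu=0$ for every integer $j\ge0$.

Let $F\in\Pol$, and write $F(x+tI)=\sum_jt^j(h_j(x)+\det(x)q_j(x))$ with $h_j\in\Harm$. Since $x-u(x)I$ is singular,
\begin{align*}
F(x)=\sum_ju(x)^j\,h_j(x-u(x)I).
\end{align*}
Each $h_j(x-tI)$ is a polynomial in $t$ with coefficients in $\Harm$. Therefore $\int F\,\dd\mu=0$ for every polynomial $F$, and $\mu=0$.
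\end{proof}

\subsection{Theorem~\ref{thm:main}(i) ($cc$-Universality)}\label{sec:proof.upper}
\begin{proof}
We show that $\cNet_{m,m}=C(\spd_m)$ by induction on $m$. For $m=1$, the space contains the constants and the functions $\max\{\ell(x),\ell(b)\}$. On a compact interval, these span all continuous piecewise linear functions of $\ell(x)$, which are dense.

Let $m\ge2$, and let a measure $\mu$ with compact support in $\spd_m$ annihilate $\Net_{m,m}$. Take $f\in\Net_{m-1,m-1}$, $w\in\St(m,m-1)$ and $b>0$. Then $f(w^\top(x\vee b)w)$ belongs to $\Net_{m,m}$: use the weight $I$ and the threshold $b$ in a new first layer, and absorb $w$ into the next weight. By the induction hypothesis, $R[\mu](w,b)=0$. This also holds for $b\le0$, since on $\supp\mu$ such a threshold acts as a small positive one. Theorem~\ref{thm:radon} gives $\mu=0$, and the Hahn--Banach theorem gives density.

Finally, if $w\in\St(m,r)$ and $f\in\Net_{r,r}$, then $f(w^\top xw)\in\Net_{m,r}\subset\cNet_{m,L}$. Since $\Net_{r,r}$ is dense in $C(\spd_r)$, part (i) follows.
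\end{proof}

\subsection{Theorem~\ref{thm:main}(ii) and (iii) (Necessary Depth)}\label{sec:proof.lower}

We first remove the redundancy of the weights. Call a spectral branch $F$ \emph{standard} if every BiMap takes a leading principal block and the output is the $(1,1)$ entry of $x_J$.

\begin{lem}\label{lem:normal}
Every $J$-layer spectral branch is a linear combination of functions $F(k^\top xk)$, where $k\in SO(m)$ and $F$ is the standard branch with the same sizes and activations. Moreover, cut $\{1,\dots,m\}$ after the positions $1,m_J,\dots,m_1$, which gives at most $J+2$ intervals. Then $F$ is invariant under conjugation by every orthogonal matrix that is block diagonal for these intervals.
\end{lem}
\begin{proof}
A block diagonal conjugation passes through each truncation and each activation, and fixes the $(1,1)$ entry. This proves the invariance.

By diagonalizing the readout matrix, we may assume that $c=vv^\top$ with $|v|=1$. Choose $q_J\in O(m_J)$ with first column $v$. For $j=J,\dots,1$, choose $q_{j-1}\in O(m_{j-1})$ whose first $m_j$ columns form $w_jq_j$. Then $q_j^\top x_jq_j$ is obtained by applying $\sigma_j$ to the leading block of $q_{j-1}^\top x_{j-1}q_{j-1}$. So the branch equals $F(q_0^\top xq_0)$. By the invariance, we may change the sign of a column of $q_0$ to make its determinant $1$.
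\end{proof}

Let $O\subset\RR^N$ be open and semialgebraic. Call a function on $O$ \emph{tame} if it is continuous and is a finite sum $a_0+\sum_ja_j\log g_j$, where the $a_j$ are semialgebraic and the $g_j$ are continuous, positive and semialgebraic. A vector-valued function is tame if its components are. The next lemma is the Bernstein--Zeilberger elimination argument, in a form that covers the points where the function is not smooth.

\begin{lem}\label{lem:elim}
Let $G$ be a tame vector-valued function on $O\subset\RR^N$. Let $T_1,\dots,T_{N+1}$ be scalar differential operators with real polynomial coefficients, and write $T^\gamma:=T_1^{\gamma_1}\cdots T_{N+1}^{\gamma_{N+1}}$. Then there are finitely many real numbers $r_\gamma$, not all zero, such that $\sum_\gamma r_\gamma T^\gamma G=0$ on $O$.
\end{lem}
\begin{proof}
We may assume that $G\ne0$. Write $z$ for the variable. We use the basic properties of semialgebraic functions from \citet[Ch.~2 and 8]{BCR1998}.

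\paragraph{Step~1 (Finite rank).}
There is a nonzero polynomial $\delta$ such that all the functions $a_j$ and $g_j$ occurring in $G$ are analytic on $O':=O\setminus\{\delta=0\}$. This set has finitely many connected components. On each component, these functions are algebraic over $\RR(z)$. They generate a finite field extension $\mathbb{F}$ of $\RR(z)$, which is closed under partial derivatives. The space $\mathbb{F}+\sum_j\mathbb{F}\log g_j$ is then finite-dimensional over $\RR(z)$ and closed under partial derivatives.

It follows that the derivatives of $G$ on $O'$ span a finite-dimensional space over $\RR(z)$. Choose a basis $G_1=G,G_2,\dots,G_M$ among them. After multiplying $\delta$ by a common denominator and shrinking $O'$ accordingly, each $\delta\,\partial_{z_i}G_a$ is a combination of $G_1,\dots,G_M$ with polynomial coefficients.

\paragraph{Step~2 (Counting).}
Let $s$ be a parameter. By the product rule and induction, there are integers $C,C'$ such that, for every $k\ge1$ and $|\gamma|\le k$,
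\begin{align*}
T^\gamma(|\delta|^sG)=|\delta|^s\delta^{-Ck}\sum_{a=1}^MP_{\gamma,a}(z,s)G_a\quad\text{on }O',
\end{align*}
where the $P_{\gamma,a}$ are polynomials in $(z,s)$ of degree at most $C'k$ in $z$. The tuples $(P_{\gamma,a})_a$ lie in a space of dimension $O(k^N)$ over $\RR(s)$, whereas there are $\binom{k+N+1}{N+1}$ indices $\gamma$. For large $k$, the tuples are therefore linearly dependent. After clearing denominators and dividing by a power of $s$, we obtain polynomials $r_\gamma(s)$, not all zero at $s=0$, such that
\begin{align}
Q_s(|\delta|^sG)=0\ \text{ on }O',\qquad Q_s:=\sum_\gamma r_\gamma(s)T^\gamma.\label{eq:Qs}
\end{align}

\paragraph{Step~3 (Crossing the singular set).}
On $O'$, each component of each derivative of $G$ has the form $a_0'+\sum_ja_j'\log g_j$, with continuous semialgebraic $a_j'$. By {\L}ojasiewicz's inequality, the product of $a_j'$ and a sufficiently high power of $\delta$ extends continuously by zero to $O$ \citep[Proposition~2.6.4]{BCR1998}. Also, $\log g_j$ is locally bounded on $O$.

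Hence, for large real $s$, all derivatives of $|\delta|^sG$ up to the order of $Q_s$ are $O(\delta^2)$ locally on $O$. So $|\delta|^sG$ has continuous derivatives up to that order on $O$, and they vanish on $\{\delta=0\}$. Thus \eqref{eq:Qs} holds on all of $O$, and
\begin{align*}
\int_O|\delta|^sG\,Q_s^t\phi\,\dd z=0,\quad\phi\in C_c^\infty(O),
\end{align*}
for large real $s$. The integral is holomorphic in $\Re s>0$, so it vanishes on that half-plane. Since $\{\delta=0\}$ is a null set, letting $s\downarrow0$ gives $Q_0G=0$ by dominated convergence.
\end{proof}

\paragraph{Additional Notation.}
Let $\mathbf{F}(x,b)$, for $b\in(0,\infty)^L$, be the vector whose components are the constant $1$ and the standard branches of depth $L$ with thresholds $b$. There is one such branch for each of the finitely many sequences of sizes. By Lemma~\ref{lem:normal}, $\Net_{m,L}$ is spanned by the components of $\mathbf{F}(k^\top xk,b)$ with $k\in SO(m)$.

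The function $\mathbf{F}$ is tame. Indeed, the last hidden matrix $y$ is positive definite, and is a continuous semialgebraic function of $(x,b)$. Moreover, $(\log y)_{11}=\sum_ja_j(y)\log\lambda_j(y)$, where $a_j(y)$ is the $(1,1)$ entry of the eigenprojection of $\lambda_j(y)$ divided by its multiplicity.

Identify $\RR^d$ with the skew-symmetric matrices, and put $\cay(\theta):=(I-\theta)(I+\theta)^{-1}$. This is a rational diffeomorphism from $\RR^d$ onto the dense open subset $\{\det(I+k)\ne0\}$ of $SO(m)$. We apply Lemma~\ref{lem:elim} on
\begin{align*}
O:=\spd_m\times\RR^d\times(0,\infty)^L,\qquad N=n+d+L.
\end{align*}

\begin{proof}[Proof of (ii)]
Put $G(x,\theta,b):=\mathbf{F}(\cay(\theta)^\top x\cay(\theta),b)$. Since $L<m$, we have $N+1\le2n$. List the $n$ coordinate functions of $x$, followed by the $n$ partial derivatives in $x$, and let $T_1,\dots,T_{N+1}$ be the first $N+1$ entries. The operators $T^\gamma$ are linearly independent. So Lemma~\ref{lem:elim} gives a nonzero operator $Q$, involving only $x$ and its derivatives, with $QG=0$.

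For $\phi\in C_c^\infty(\spd_m)$, the function $(\theta,b)\mapsto\int G\,Q^t\phi\,\dd x$ is continuous and is zero as a distribution. Hence it vanishes everywhere. By the density of the Cayley chart, $Q$ annihilates $\mathbf{F}(k^\top xk,b)$ for every $k\in SO(m)$ and every $b$. Thus it annihilates $\Net_{m,L}$.

If $Z$ has an interior point, choose $\phi$ supported in the interior of $Z$ with $Q^t\phi\ne0$. Then $Q^t\phi\,\dd x$ is a nonzero measure on $Z$ that annihilates $\Net_{m,L}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $\bar f(x):=\int_{SO(m)}f(k^\top xk)\,\dd k$ for the average over rotations.

\paragraph{Step~1 (The average is an integral of a tame function).}
The function $\omega(k):=\max\{0,1-\|k-I\|\}$, with the Frobenius norm, has compact support in the Cayley chart. Choose finitely many $k_i\in SO(m)$ such that $\sum_i\omega(k_i^{-1}k)>0$ for all $k$. Normalize these translates to a partition of unity, and express Haar measure in the charts $k_i\cay(\theta)$. Its density is a constant times the square root of a rational function. We obtain continuous, compactly supported, semialgebraic functions $W_i(\theta)$ such that
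\begin{align*}
\bar{\mathbf{F}}(x,b)=\int_{\RR^d}G(x,\theta,b)\,\dd\theta,\qquad
G:=\sum_iW_i(\theta)\,\mathbf{F}\big(\cay(\theta)^\top k_i^\top xk_i\cay(\theta),b\big).
\end{align*}
The function $G$ is tame, and its support in $\theta$ lies in a fixed compact set.

\paragraph{Step~2 (An equation for the average).}
Apply Lemma~\ref{lem:elim} to the following operators, in this order: the $n$ coordinate functions of $x$, the invariant operators $C_1,\dots,C_{L+1}$, and the $d$ partial derivatives in $\theta$. Their number is exactly $N+1$. We get
\begin{align*}
\sum_\alpha P_\alpha(x,C)\,\partial_\theta^\alpha G=0,
\end{align*}
where the $P_\alpha(x,t_1,\dots,t_{L+1})$ are polynomials, not all zero, and the powers of $x$ are placed on the left.

Following an idea of \citet{Wegschaider1997}, choose $\alpha_0$ of least total degree with $P:=P_{\alpha_0}\ne0$, and integrate the equation against $\theta^{\alpha_0}\dd\theta$. For every other $\alpha$ that occurs, $\partial_\theta^\alpha\theta^{\alpha_0}=0$. Integration by parts therefore leaves $P(x,C)\bar{\mathbf{F}}=0$. By continuity in $b$, this holds for each fixed $b$. Since averaging preserves uniform convergence on compact sets,
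\begin{align*}
P(x,C)\bar f=0\quad\text{for every }f\in\cNet_{m,L}.
\end{align*}

\paragraph{Step~3 (Plane waves).}
Suppose that $p_s\in\cNet_{m,L}$ with $s\in\RR^{L+1}$. The operators $C_j$ commute with averaging, so \eqref{eq:eigen} gives $P(x,c(s))\,\bar p_s(x)=0$. Since $\bar p_s>0$, the polynomial $P(\,\cdot\,,c(s))$ is zero. Let $P_0(t)\ne0$ be the coefficient in $P$ of some monomial in $x$. Then $P_0(c(s))=0$. The polynomial $P_0\circ c$ is nonzero, because $c(\RR^{L+1})$ has nonempty interior (\S~\ref{sec:waves}).
\end{proof}

\subsection{Theorem~\ref{thm:any} (Arbitrary Spectral Activations)}\label{sec:proof.any}
\begin{proof}
By Lemma~\ref{lem:normal}, it suffices to consider the functions $f(x)=F(k^\top xk)$ with $F$ standard. Such a function is invariant under $O(E_1)\times\cdots\times O(E_q)$, where $\RR^m=E_1\oplus\cdots\oplus E_q$ is an orthogonal decomposition into $q\le J+2$ nonzero subspaces.

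Let $E$ be the span of the projections of $e_1$ onto the $E_i$, so that $\dim E\le q$. Choose an orthonormal basis of $E^\perp$ in which each vector lies in one of the $E_i$. Let $\Gamma$ be the group generated by the reflections that negate one of these vectors. It preserves $f$ and fixes $e_1$.

(i) Put $\kappa(x):=e_1\wedge xe_1\wedge\cdots\wedge x^{r-1}e_1\in\bigwedge^r\RR^m$. Then $\kappa(hxh^\top)=h\kappa(x)$ for $h\in\Gamma$, so $\int f\kappa\,\dd\nu$ is fixed by $\Gamma$. The fixed subspace of $\Gamma$ in $\bigwedge^r\RR^m$ is $\bigwedge^rE$. It is zero because $r>q$. Since $K_r$ is a coordinate of $\kappa$, we have $\int fK_r\,\dd\nu=0$, which proves the identity.

(ii) Take $\ell=\mathrm{id}$ in Definition~\ref{dfn:net}. The last BiMap can then be absorbed into the readout, so $\Net_{m,m}\subset\mathcal{S}_{m,m}$. Hence $J=m$ suffices by Theorem~\ref{thm:main}.

Let $J\le m-2$. Choose a nonzero conjugation-invariant $\phi\in C_c^\infty(\spd_m)$, and put $\eta:=\DD[\phi K_m]$. It is nonzero, since $\DD$ is injective on compactly supported functions. For every $h\in O(m)$ that fixes $e_1$, we have $\eta(hxh^\top)=\det(h)\eta(x)$.

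If $q<m$, then $\Gamma$ contains a reflection, and so $\int f\eta\,\dd x=0$. If $q=m$, then $q=J+2$, which forces $m_1<m$. In this case $\DD f=0$ by \eqref{eq:compress}, and again $\int f\eta\,\dd x=0$. Thus $\eta\,\dd x$ annihilates $\mathcal{S}_{m,J}$, which is therefore not $cc$-universal.
\end{proof}

\end{document}
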